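# What If the Follower Stops Watching? Permanent Inferability Gaps in Repeated Stackelberg Games on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns an autonomous system's strategy from experience sees only the part of the strategy that its own choices expose. We ask what this costs the leader of a repeated Stackelberg game on a finite turn-based tree. The leader has utilities in $[0,1]$ and keeps one mixed strategy fixed. The follower knows the game, starts with $w\ge1$ sample actions from every leader state, gains further samples only at visited states, and best responds to its sample means. For generic follower utilities, we show that the leader's best long-run return falls short of the Stackelberg value exactly when no deterministic strategy attains that value. We then determine the worst case of this permanent inferability gap. If the follower moves at most $H$ times per interaction, the fraction of the Stackelberg value that the leader can always secure is exactly $4^{-H}$, for every $w$. The largest additive gap is of order $\min\{1,\sqrt{H\ln(2w)/w}\}$, and for fixed $H$ it is asymptotic to $\frac12\sqrt{H\ln w/w}$. These bounds do not depend on the size of the tree or on the follower's utilities. If simultaneous moves or merging paths are allowed, no positive fraction can be guaranteed.

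## I. Introduction

People learn how an autonomous agent behaves by interacting with it, and they can usually decline to interact. For example, a rider learns how often a robotaxi takes detours only by booking rides. A rider who meets several early detours stops booking and never finds out that those rides were unusual. The estimation error has then become permanent.

Karabag et al. [1] model inference about an autonomous agent with a repeated Stackelberg game. A *leader* uses a fixed mixed strategy, and a *follower* responds to the frequencies observed so far. The leader's loss relative to full information is its *inferability gap*. For dynamic games, [1] shows that the gap vanishes with more interactions. That result concerns a myopic follower with maximum entropy response, and it assumes that every state is reached with a probability bounded away from zero, whatever the follower does. Neither condition describes the rider, who looks ahead and for that reason avoids the states where she would learn.

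We ask how much of the Stackelberg value survives when the follower plans ahead and its plan determines what it observes. We answer this question for finite turn-based game trees with chance moves, leader utilities in $[0,1]$, and a follower that starts with $w\ge1$ samples from each leader state.

We first show that, in generic games, the gap is permanent exactly when randomization is valuable under full information. We then show that the loss can be limited. If the follower moves at most $H$ times per interaction, the leader can keep a $4^{-H}$ fraction of the return of any strategy with a unique best response. It can also come within $\mathcal O(\sqrt{H\ln(2w)/w})$ of that return. Both guarantees hold at every interaction. They follow from a structural property: the leader can arrange that the follower's willingness to reach any given outcome depends on at most $H$ one-sided conditions on independent coins, however large the tree is.

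As converse results, we show that $4^{-H}$ is the best possible fraction for every $w$. The additive bound has the correct order in both $H$ and $w$, and the correct leading constant for every fixed $H$. Finally, we give two small games which show that the guarantees fail with simultaneous moves and with merging paths.

*Related work:* The closest works are [1] and Muthukumar and Sahai [2]. For bimatrix games observed through $N$ samples, [2] moves the commitment into the interior of a best response region. The loss is roughly $N^{-1/2}$, with constants that depend on the dimension and geometry of that region. Limited observation is also studied for zero-sum security games [3] and Bayesian persuasion [4]. In these models the follower cannot shut off its own observations. For static games, [5] shows that an optimal commitment is generically either pure or vulnerable to tie-breaking. That vulnerability can be removed at an arbitrarily small cost, whereas the gap in our Theorem 1 remains after optimizing over all fixed strategies.

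It is well known that a learner can abandon a good option forever. This is incomplete learning in bandits [6] and the hot stove effect in [7]. Banihashem et al. [8] quantify it for greedy agents with initial samples, which is the learning rule we use. In games, incorrect beliefs about unvisited states underlie self-confirming equilibrium [9] and can defeat reputation building [10]. In contrast to the bandit models, our sampled distributions are designed by a leader, and we determine what the best design can guarantee.

Our construction uses minimax punishments and two-action mixtures, as in the computation of optimal commitments on trees [11], [12]. It also uses a vertex counting argument of the kind that bounds the number of randomizations in constrained Markov decision processes [13].

## II. Notation and Preliminaries on Stackelberg Games

We write $t^+=\max\{t,0\}$. The Kullback–Leibler divergence between Bernoulli distributions with means $\theta$ and $p$ is $KL(\theta\|p)$.

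### A. Turn-Based Stackelberg Games on Trees

A *game* is a finite rooted tree. Each nonterminal state belongs to the leader, the follower, or chance, and we identify actions with children. Chance moves have known positive probabilities, and follower states have at least two children. We write $u\prec u'$ if $u$ is a proper ancestor of $u'$. A terminal state $z$ gives utility $f^{\rm l}(z)\in[0,1]$ to the leader and $f^{\rm f}(z)\in\mathbb R$ to the follower. Every path contains at most $H\ge1$ follower states.

A leader strategy $x$ assigns a distribution $x(s)$ over actions to each leader state $s$. Let $\pi_x(u)$ be the product of the leader and chance probabilities on the path to $u$. A follower strategy $y$ selects a child $y(v)$ of each follower state $v$. It *allows* $u$ if all of its selections on the path to $u$ lead toward $u$. Let $\mathcal T(x,y)$ be the set of allowed states with $\pi_x(u)>0$. The leader's expected utility is
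$$U(x,y)=\sum_{z\text{ allowed by }y}\pi_x(z)f^{\rm l}(z).$$

The follower's value $W_x$ is defined by backward induction. It equals $f^{\rm f}$ at terminal states, the expectation over the children at leader and chance states, and the maximum over the children at follower states. A *best response* to $x$ selects a maximizing child at every follower state.

As in [1], the full information benchmark uses strategies with a unique response. We call $x$ *strict* if it has a best response $y$ whose selection is the unique maximizer at every follower state in $\mathcal T(x,y)$. Its *Stackelberg return* is then $SR(x)=U(x,y)$. The *Stackelberg value* $SR^*$ is the supremum of $SR(x)$ over strict strategies, and is $0$ if there are none.

A game is *generic* if, for every deterministic $x$, the children of each follower state have distinct values under $W_x$. This excludes only finitely many hyperplanes of utilities $f^{\rm f}$. In a generic game every deterministic strategy is strict, and we write $SR^{\rm det}$ for the largest of their returns. The next lemma shows that $SR^*$ is then the usual Stackelberg value with ties broken for the leader. All lemmas are proved in the appendix.

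**Lemma 1.** *In a generic game, $U(x,y)\le SR^*$ for every $x$ and every best response $y$ to $x$.*

### B. Running Frequencies

Let $S_n$ be the number of heads in $n$ independent tosses of a coin with bias $p$. For $\theta\in(0,1)$, define
$$\sigma_w(p,\theta)=\Pr(S_n\le\theta n\text{ for all }n\ge w).$$
Define $\sigma_w^N$ in the same way with $w\le n\le N$. Both are nonincreasing in $p$, and $\sigma_w(p,\theta)=0$ for $p>\theta$. We collect three classical facts.

**Lemma 2.**

1. *$\sigma_w(p,\theta)\ge1-p/\theta$.*
2. *If $0<p\le\theta$, then $\sigma_w(p,\theta)\ge1-e^{-w\,KL(\theta\|p)}$.*
3. *For every integer $m\ge1$, $\Pr(mS_n<n\text{ for all }n\ge1)=(1-mp)^+$. Consequently, $\sigma_w(p,\theta)\le(1-wp)^+$ if $\theta<1/w$.*

## III. Problem Formulation: Repeated Dynamic Stackelberg Games with Inference

### A. Inference by a Fully Rational Follower That Plans Ahead

The leader fixes $x$, and the game is played from the root at interactions $k=1,2,\dots$ Beforehand, the follower sees $w\ge1$ independent actions from every leader state. These may come from a demonstration, and they make all sample means well defined. Afterward, the follower sees the leader's action at a state only when play visits that state.

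Equivalently, each leader state $s$ has an independent *tape* of i.i.d. actions drawn from $x(s)$. The first $w$ entries are revealed at the start, and each visit reveals the next one.

Let $\hat x_k(s)$ be the empirical distribution of the entries revealed before interaction $k$. The follower plays a best response $y_k$ to $\hat x_k$. Thus it plans over the entire current interaction, but it does not experiment for the sake of later ones. Ties are broken by an arbitrary rule that depends on the past, and our results hold for every such rule. The leader's return under inference is $IR_k(x)=\mathbb E[U(x,y_k)]$, and its best long-run return is
$$IR^*=\limsup_{K\to\infty}\ \sup_x\ \frac1K\sum_{k=1}^K IR_k(x).$$
This definition lets the leader tune its strategy to the number of interactions.

We call $SR^*-IR^*$ the *permanent inferability gap*. Let $\Gamma(H,w)$ be its supremum over all games with at most $H$ follower states per path. Table I lists the results.

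**Table I. Overview of the results**

| Section | Games | Result |
|---|---|---|
| IV-A | Generic turn-based trees | The gap is zero if and only if $SR^{\rm det}=SR^*$ |
| IV-B, IV-C | Turn-based trees | $\inf IR^*/SR^*=4^{-H}$ for every $w$ |
| IV-B, IV-C | Turn-based trees | $\Gamma(H,w)=\Theta(\min\{1,\sqrt{H\ln(2w)/w}\})$ |
| IV-D | Simultaneous moves or merging paths | $\inf IR^*/SR^*=0$ |

### B. An Example Where the Gap Never Closes: Robotaxi and Rider Interaction

A rider decides whether to book a robotaxi. If she does not, both players get $0$. If she does, the vehicle drives directly or takes a detour to collect a second passenger. A direct ride gives $0$ to the operator and $1$ to the rider. A detour gives $1$ to the operator and $-1$ to the rider.

Let $p$ be the detour probability. A fully informed rider books if $p<1/2$, so $SR^*=1/2$. Now suppose that the rider starts with one sample and does not book when indifferent. She remains a customer forever exactly when $2S_n<n$ for all $n$. By Lemma 2, the operator's long-run return is $p(1-2p)^+$.

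The choice $p=0.49$ earns $0.49$ under full information and less than $0.01$ under inference. The best choice is $p=1/4$. It earns $1/8$, a quarter of the Stackelberg value: the operator halves its detour rate and still loses half of its riders.

## IV. Performance Bounds Under Inference

**Summary of the technical results:** Theorem 1 shows that a permanent loss occurs in every generic game where mixing is valuable. Theorems 2 and 3 show that the worst case is the factor $4$ of the example, paid once per follower move. They also determine how quickly initial samples reduce the additive loss. Proposition 1 shows that the restriction to turn-based trees cannot be dropped.

### A. Generic Games with Permanent Inferability Gaps

**Theorem 1.** *In a generic game, for every $w\ge1$, we have $SR^{\rm det}\le IR^*\le SR^*$. Moreover, $IR^*=SR^*$ if and only if $SR^{\rm det}=SR^*$.*

We use a version of the simulation lemma [14]. It needs no exploration assumption, because a state that is rarely visited has little effect on the return.

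**Lemma 3.** *There is a constant $C$, depending only on the tree, such that for all $x$ and $K$,*
$$\sum_{k=1}^K\mathbb E\,|U(x,y_k)-U(\hat x_k,y_k)|\le C\sqrt K.$$

*Proof of Theorem 1.* A deterministic strategy is estimated without error, so $SR^{\rm det}\le IR^*$. Lemma 1 gives $U(\hat x_k,y_k)\le SR^*$. By Lemma 3, every event $F$ therefore satisfies
$$\frac1K\sum_{k=1}^KIR_k(x)\le\frac1K\sum_{k=1}^K\mathbb E[U(x,y_k)\mathbf 1_F]+(1-\Pr(F))SR^*+\frac C{\sqrt K}.\tag{1}$$
Taking $F=\emptyset$ gives $IR^*\le SR^*$. It remains to show that $SR^{\rm det}<SR^*$ implies $IR^*<SR^*$. By compactness, choose horizons $K_i\to\infty$ and strategies $x_i\to x$ whose average returns converge to $IR^*$.

**Step 1: The worst first impression.** Define a deterministic strategy $x'$ by backward induction. At each leader state $s$, it takes the action in the support of $x(s)$ that minimizes the follower's value. Then $W_{\tilde x}\ge W_{x'}$ for every $\tilde x$ whose supports lie in those of $x$.

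Let $y'$ be the best response to $x'$. By genericity, there is $\gamma>0$ such that each selection of $y'$ beats its siblings by at least $\gamma$. By uniform continuity, there is $\eta\in(0,1)$ with the following property: if every $\tilde x(s)$ has mass at most $\eta$ outside the support of $x(s)$, then $W_{\tilde x}>W_{x'}-\gamma$ at all states.

Suppose that such an $\tilde x$ also equals $x'$ at the states that $y'$ does not allow. For every allowed follower state $v$ and child $c\ne y'(v)$, we then have
$$W_{\tilde x}(c)=W_{x'}(c)\le W_{x'}(y'(v))-\gamma<W_{\tilde x}(y'(v)).\tag{2}$$

**Step 2: The impression lasts.** Let $F$ be the event that, for every $s$, the tape starts with $w$ copies of the action $x'(s)$, and no initial segment has a fraction greater than $\eta$ outside the support of $x(s)$. Under $x_i$, the second condition holds with probability tending to $1$ by Lemma 2.1. Hence $\Pr(F)$ converges to
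$$\alpha=\prod_s x(s)(x'(s))^w>0.$$

On $F$, every $y_k$ agrees with $y'$ at the states that $y'$ allows. Indeed, if this holds before interaction $k$, then the other states have never been visited. Thus $\hat x_k=x'$ there, and (2) applies to $\hat x_k$. Taking limits in (1) gives
$$IR^*\le\alpha\,U(x,y')+(1-\alpha)SR^*.$$

**Step 3: Mixing is useless against $y'$.** The function $U(\cdot,y')$ is affine in the distribution at each state and does not depend on states that $y'$ does not allow. So there is a deterministic $x''$ within the supports of $x$ that equals $x'$ at those states and satisfies $U(x'',y')\ge U(x,y')$. By (2), $U(x'',y')=SR(x'')\le SR^{\rm det}$. Therefore $IR^*\le\alpha SR^{\rm det}+(1-\alpha)SR^*<SR^*$. ∎

### B. Achievability Bounds for Turn-Based Trees

**Theorem 2.** *Let $x^0$ be a strict strategy in a game with at most $H$ follower states per path.*

1. *There is a strategy $x$ such that $IR_k(x)\ge4^{-H}SR(x^0)$ for all $k\ge1$ and $w\ge1$.*
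2. *For every $w\ge1$, there is a strategy $x$ such that, for all $k\ge1$,*
$$IR_k(x)\ge SR(x^0)-\frac12\sqrt{\frac{H\ln(Hw)}w}-\sqrt{\frac Hw}.$$

A follower's decision can depend on its estimates throughout a large subtree. A union bound over those estimates would depend on the size of the tree and on the follower's margins. The following lemma avoids both.

**Lemma 4.** *Let $x^0$ be strict with best response $y$. There are a strategy $x^*$ with $U(x^*,y)\ge SR(x^0)$ and a set $\mathcal M$ of leader states in $\mathcal T(x^*,y)$ with the following properties.*

1. *The strategy $x^*$ is deterministic outside $\mathcal M$. At $s\in\mathcal M$, it takes an action $b_s$ with probability $\theta_s\in(0,1)$ and an action $a_s$ otherwise.*
2. *Each terminal state $z\in\mathcal T(x^*,y)$ has a set $\mathcal M(z)\subseteq\mathcal M$ of at most $H$ states, which includes all ancestors of $z$ in $\mathcal M$.*
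3. *Let $\tilde x$ be obtained from $x^*$ by replacing each $\theta_s$ with some $\tilde\theta_s\in[0,1]$. If $\tilde\theta_s\le\theta_s$ for all $s\in\mathcal M(z)$, then every best response to $\tilde x$ allows $z$.*

The lemma rests on two observations. First, the leader needs at most one coin for each state where the follower is held down to its best alternative. Second, bad estimates below such a state can barely lower its value, because the follower can take that alternative. Estimation errors below the state therefore do not disturb the decisions above it.

*Proof of Theorem 2.* Obtain $x$ from $x^*$ by replacing each $\theta_s$ with some $p_s\in(0,\theta_s]$. Since $w\ge1$, the estimate $\hat x_k$ equals $x^*$ outside $\mathcal M$.

For $s\in\mathcal M$, consider the event that the frequency of $b_s$ is at most $\theta_s$ in every initial tape segment of length at least $w$. These events are independent, and they control the estimates however the visits are timed. By Lemma 4.3,
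$$IR_k(x)\ge\sum_{z\in\mathcal T(x^*,y)}\pi_x(z)f^{\rm l}(z)\prod_{s\in\mathcal M(z)}\sigma_w(p_s,\theta_s).\tag{3}$$

Statement 1: Take $p_s=\theta_s/2$. Each $z$ has at most $H$ ancestors in $\mathcal M$, so $\pi_x(z)\ge2^{-H}\pi_{x^*}(z)$. By Lemma 2.1, the product in (3) is at least $2^{-H}$.

Statement 2: Let $\Lambda=\frac12\ln(Hw)$, and choose $p_s\in(0,\theta_s]$ with $KL(\theta_s\|p_s)=\Lambda/w$. By Lemma 2.2, the product in (3) is at least $1-He^{-\Lambda}$. Hence
$$IR_k(x)\ge U(x,y)-\sqrt{H/w}.$$
By the chain rule, the divergence of the terminal distribution under $(x^*,y)$ from that under $(x,y)$ is
$$\sum_{s\in\mathcal M}\pi_{x^*}(s)\,KL(\theta_s\|p_s)\le H\Lambda/w.$$
Pinsker's inequality gives $U(x,y)\ge U(x^*,y)-\sqrt{H\Lambda/(2w)}$, which proves the claim. ∎

Given $x^0$, the strategy $x^*$ comes from one linear program. In both statements, the leader then lowers the probability of the action that the follower likes less. This may make the strategy more stochastic, as when a probability of $0.9$ is halved. Here the direction of the adjustment matters more than its effect on the variance.

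### C. Converse Bounds for Turn-Based Trees

**Theorem 3.**

1. *For all $H,w\ge1$, the infimum of $IR^*/SR^*$ over games with $SR^*>0$ and at most $H$ follower states per path is $4^{-H}$.*
2. *There are absolute constants $c_1,c_2>0$ such that, for all $H,w\ge1$,*
$$c_1\le\frac{\Gamma(H,w)}{\min\{1,\sqrt{H\ln(2w)/w}\}}\le c_2.$$
3. *For fixed $H$ and $w\to\infty$, $\ \Gamma(H,w)=\left(\frac12+o(1)\right)\sqrt{H\ln w/w}$.*

We build the hard games from copies of the robotaxi example. A *gate* $g$ is a follower state with actions *quit* and *enter*. Quitting ends the game and gives the leader $0$. Entering leads to a leader state with actions $a$ and $b$. Their successors, $ga$ and $gb$, are gates or terminal states with a prescribed *prize* in $[0,1]$ for the leader. The *depth* $h$ of a gate is the number of gates above it.

Fix $\epsilon\in(0,1)$ and a threshold $\theta_g\in(0,1-\epsilon)$ for each gate. The follower's utility is a sum over the gates it enters. Gate $g$ contributes $(\epsilon/2)^h\theta_g$ if the leader takes $a$, and $(\epsilon/2)^h(\theta_g-1)$ if it takes $b$. Let $Q$ and $V$ equal the prize at prize states, and define
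$$Q(g)=\theta_gQ(gb)+(1-\theta_g)Q(ga),$$
$$V(g)=\sup_{p\in[0,1]}\sigma_w(p,\theta_g+\epsilon)\,\big[pV(gb)+(1-p)V(ga)\big].\tag{4}$$

**Lemma 5.** *A game of gates with root $g_0$ satisfies $SR^*\ge Q(g_0)$ and $IR^*\le V(g_0)$.*

*Proof of Theorem 3.* Theorem 2 gives the lower bound in statement 1 and the upper bounds in statements 2 and 3. For statement 2, we use $\ln(Hw)\le2\ln w$ when $H\le w$, and $\Gamma\le1$ otherwise. We prove the opposite bounds separately.

Statement 1: Consider a *chain* of $H$ gates with a common threshold $\theta$. Action $a$ leads to prize $0$. Action $b$ leads to the next gate, or to prize $1$ after the last gate. Then
$$Q(g_0)=\theta^H,\qquad V(g_0)=\Big(\sup_p\,p\,\sigma_w(p,\theta+\epsilon)\Big)^H.$$
Take $\theta=1/w-2\epsilon$. By Lemma 2.3, the supremum is at most $\max_p p(1-wp)=1/(4w)$. Letting $\epsilon\to0$ proves the statement. It also shows that $\Gamma(1,w)\ge3/(4w)$.

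Statement 2: The function $\Gamma$ is positive and nondecreasing in $H$. It therefore suffices to consider $w$ above an absolute constant and $H\le w/\ln w$. Set
$$\tau=\frac{\lfloor w/(2H)\rfloor}w\in\Big[\frac1{4H},\frac1{2H}\Big],\qquad\delta=\frac16\sqrt{\frac{\tau\ln w}w}\le\frac\tau3.$$
Use the chain with $\theta=1-\tau-2\epsilon$. We claim that, for every $p$,
$$p\,\sigma_w(p,\theta+\epsilon)\le(1-\tau)(1-\delta).\tag{5}$$
This is immediate if $p\le1-\tau-\delta$ or $p>1-\tau$. For the remaining $p$, the event defining $\sigma_w$ fails if at most $w\tau$ of the first $w$ actions are $a$. Thus
$$1-\sigma_w(p,\theta+\epsilon)\ge\beta:=\Pr\big(\mathrm{Bin}(w,\tau+\delta)\le w\tau\big).$$

The integer $w\tau$ is a median of $\mathrm{Bin}(w,\tau)$. The data processing inequality and the $\chi^2$ bound on the divergence give
$$\frac12\ln\frac1\beta-\ln2\le w\,KL(\tau\|\tau+\delta)\le\frac{w\delta^2}{(\tau+\delta)(1-\tau-\delta)}\le\frac{\ln w}{12}.$$
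Hence $\beta\ge\frac14w^{-1/6}\ge\delta$ for large $w$, which proves (5). Letting $\epsilon\to0$, we obtain
$$\Gamma(H,w)\ge(1-\tau)^H\big(1-(1-\delta)^H\big)\ge\tfrac12\big(1-e^{-H\delta}\big).$$
The statement follows because $H\delta\ge\frac1{12}\sqrt{H\ln w/w}$.

Statement 3: Use a complete binary tree of gates with depths $0,\dots,H-1$. Give the root the label $\ell=0$. For a gate $g$ of depth $h$, give $gb$ the label $\sqrt{h+1}$ and $ga$ the label $-\sqrt{h+1}$, and set
$$\theta_g=\frac12\Big(1+\frac{\ell_g}{\sqrt{h+1}}\Big).$$
Under these probabilities the labels form a martingale, a discrete version of the parabolic martingale [15]. Give a prize state with label $\ell$ the prize $\frac12+\ell/(2\sqrt H)\in\{0,1\}$. Every gate then satisfies
$$Q(g)=\frac12+\frac{\ell_g}{2\sqrt H}>0,\qquad\big(Q(gb)-Q(ga)\big)\sqrt{\theta_g(1-\theta_g)}=\frac1{2\sqrt H}.\tag{6}$$

Fix $\kappa\in(0,1)$, and let $\epsilon=1/w$ and $\delta=\kappa\sqrt{\ln w/w}$. We show by backward induction that, for large $w$,
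$$V(g)\le Q(g)-\frac{(H-h)\delta}{2\sqrt H}.\tag{7}$$
This holds at prize states, with $h=H$. At a gate, the induction hypothesis bounds the bracket in (4) by
$$Q(g)+(p-\theta_g)\big(Q(gb)-Q(ga)\big)-\frac{(H-h-1)\delta}{2\sqrt H}.$$
Let $p_0=\theta_g-\delta\sqrt{\theta_g(1-\theta_g)}$. There are three cases.

- If $p\le p_0$, then (6) bounds the bracket by the right side of (7).
- If $p>\theta_g+\epsilon$, then the expression in (4) is zero. The right side of (7) is positive for large $w$.
- Otherwise the bracket is at most $Q(g)+\epsilon$. By monotonicity and the Berry–Esseen theorem,
$$1-\sigma_w(p,\theta_g+\epsilon)\ge\Pr\big(\mathrm{Bin}(w,p_0)>w\theta_g+1\big)=w^{-\kappa^2/2+o(1)}.$$
This is of larger order than $\delta+\epsilon$. Since $Q(g)>0$, the expression in (4) is again at most the right side of (7).

At the root, (7) gives $\Gamma(H,w)\ge\frac\kappa2\sqrt{H\ln w/w}$ for large $w$. Letting $\kappa\to1$ completes the proof. ∎

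Initial samples reduce the additive gap but do not improve the worst-case fraction. In the games of statement 1, the leader profits from an action that the follower tolerates at most once in $w$ visits. The initial samples say little about so rare an action.

### D. Converse Bound for Simultaneous Moves and Merging Paths

The dynamic games of [1] permit simultaneous moves. They also permit several paths to reach one state, where the leader uses one distribution and the follower keeps one estimate. Our definitions extend to both cases, with utilities accumulated along the path. Either feature alone removes the guarantee.

**Proposition 1.** *For every $w\ge1$ and $\epsilon\in(0,1/(4w))$, each of the following classes contains a game with $SR^*=1$ and $IR^*\le4w\epsilon$:*

1. *trees with one follower move followed by one simultaneous move;*
2. *acyclic turn-based games with one follower state, one leader state, and one chance state.*

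*Proof of Proposition 1.* Let $\theta=1/w-\epsilon$. The leader acts at a single state $s$, where it takes $b$ with probability $p$ and $a$ otherwise. Let $\xi=\theta$ under $a$ and $\xi=\theta-1$ under $b$. The follower has three plans: *quit*, *low*, and *high*. The leader gets $1$ under *low* and $0$ otherwise. Quitting gives the follower $0$ and no observation.

In the first game, the follower quits or enters $s$. At $s$ it selects *low* or *high* simultaneously with the leader's action, and gets $\xi/2$ or $\xi-\epsilon$, respectively.

In the second game, the follower selects its plan at the root. *High* costs $\epsilon$ and leads to $s$. *Low* leads to $s$ with probability $1/2$ and otherwise ends the game. The follower collects $\xi$ at $s$.

In both games, the three plans are worth $0$, $(\theta-\hat p)/2$, and $\theta-\hat p-\epsilon$ under an estimate $\hat p$. *Low* is optimal only on $[\theta-2\epsilon,\theta]$ and is uniquely optimal in its interior, so $SR^*=1$. The follower quits forever once $\hat p>\theta$. Each use of *low* reveals a new sample with probability at least $1/2$. Hence, given the tape, *low* is used at most twice in expectation at each sample size.

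If $p\le\theta-3\epsilon$, Hoeffding's inequality bounds the leader's total expected return by $2\sum_{n\ge1}e^{-2n\epsilon^2}$. If $p>\theta-3\epsilon$, the total over $K$ interactions is at most $K\sigma_w^N(\theta-3\epsilon,\theta)+2N$ for every $N\ge w$. We let $K\to\infty$ and then $N\to\infty$. Lemma 2.3 gives
$$IR^*\le\sigma_w(\theta-3\epsilon,\theta)\le4w\epsilon.\qquad∎$$

In these games the estimate must stay in a narrow interval. Lemma 4 shows that, on turn-based trees, the leader can always arrange for one-sided conditions instead.

## V. Conclusions

A follower that best responds to sample means can stop visiting the states about which it is wrong. In generic turn-based trees, this causes a permanent inferability gap whenever the leader benefits from mixing. For leader utilities in $[0,1]$, we determined the worst case of this gap. The leader keeps a factor of $1/4$ per follower move, and $w$ initial samples per state reduce the additive loss to order $\sqrt{H\ln(2w)/w}$. These results concern fixed leader strategies and followers that do not experiment. We leave open the complexity of computing the best long-run strategy in a given game.

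## Appendix: Proofs of the Technical Results

Let $\underline x$ be a deterministic strategy that minimizes the follower's value at every leader state by backward induction. Then $W_{\underline x}\le W_x$ for every $x$. For a follower strategy $y$ and a follower state $v$, define the *outside option*
$$o(v)=\max_{c\ne y(v)}W_{\underline x}(c),$$
where $c$ ranges over the children of $v$.

*Proof of Lemma 1.* Let $\mathcal T=\mathcal T(x,y)$. For $t\in[0,1]$, define $x_t$ as follows. At a leader state $s\in\mathcal T$, it follows $x(s)$ with probability $1-t$, and otherwise takes a fixed action in the support of $x(s)$ with the largest value of $W_x$. Outside $\mathcal T$, it equals $\underline x$.

For $u\in\mathcal T$, let $P_t(u)$ be the follower's expected utility from $u$ under $(x_t,y)$. This is a polynomial in $t$. Backward induction gives $P_t\ge W_x$ on $\mathcal T$. In particular, $P_t(v)\ge o(v)$ at every follower state in $\mathcal T$, so $P_t=W_{x_t}$ on $\mathcal T$.

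Since $x_1$ is deterministic, genericity gives $P_1(v)>o(v)$. The polynomial $P_t(v)-o(v)$ is thus nonzero and nonnegative on $[0,1]$, so it is positive for all small $t>0$. For these $t$, the strategy $x_t$ is strict and $SR(x_t)=U(x_t,y)$. This tends to $U(x,y)$ as $t\to0$. ∎

*Proof of Lemma 2.* The sequence $S_n/n$ is a reverse martingale. For a nonnegative, increasing, convex function $\phi$, Doob's maximal inequality gives
$$1-\sigma_w(p,\theta)\le\mathbb E[\phi(S_w/w)]/\phi(\theta).$$
Taking $\phi(t)=t$ proves statement 1. Taking $\phi(t)=e^{\lambda t}$ and optimizing over $\lambda\ge0$ proves statement 2.

Takács' ballot theorem [16] states that the partial sums $Y_n$ of i.i.d. nonnegative integer variables satisfy
$$\Pr(Y_n<n\text{ for all }1\le n\le N\mid Y_N)=(1-Y_N/N)^+.$$
Take $Y_n=mS_n$ and let $N\to\infty$ to obtain the identity in statement 3. If $\theta<1/w$, the event defining $\sigma_w$ forces $S_w=0$. It therefore implies $wS_n<n$ for all $n\ge1$. ∎

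*Proof of Lemma 3.* Couple a play under $(x,y_k)$ with a play under $(\hat x_k,y_k)$, using a maximal coupling at each leader state until they separate. This gives
$$|U(x,y_k)-U(\hat x_k,y_k)|\le\sum_s\Pr(\text{interaction }k\text{ visits }s\mid\text{past},y_k)\,\|x(s)-\hat x_k(s)\|_1.$$
Different visits to $s$ occur at different sample sizes. If $s$ has $m_s$ actions, the empirical distribution of its first $n$ tape entries has expected $L_1$ error at most $\sqrt{m_s/n}$. The sum in the lemma is therefore at most
$$\sum_s\sum_{n=w}^{w+K-1}\sqrt{m_s/n}\le2\sqrt K\sum_s\sqrt{m_s}.\qquad∎$$

*Proof of Lemma 4.* Let $\mathcal T=\mathcal T(x^0,y)$. Strictness gives $W_{x^0}(v)>o(v)$ at each follower state $v\in\mathcal T$. Choose margins $\epsilon_v\in(0,W_{x^0}(v)-o(v)]$ with $\epsilon_v>\epsilon_{v'}$ whenever $v\prec v'$.

**Step 1: A linear program.** A *flow* is a vector $q\in\mathbb R_{\ge0}^{\mathcal T}$ with value $1$ at the root that satisfies three rules. A leader state divides its value among its children in $\mathcal T$. A chance state divides its value according to its probabilities. A follower state $v$ passes its value to $y(v)$.

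Consider the polytope of flows that satisfy
$$L_v(q):=\sum_{z\succ v}q(z)f^{\rm f}(z)-(o(v)+\epsilon_v)\,q(v)\ge0$$
for all follower states $v\in\mathcal T$, where $z$ ranges over the terminal states of $\mathcal T$. It contains the restriction of $\pi_{x^0}$ to $\mathcal T$. Let $q$ be a vertex that maximizes $\sum_zq(z)f^{\rm l}(z)$, and let $\mathcal T^*$ be its support.

Define $x^*(s)(c)=q(c)/q(s)$ at leader states in $\mathcal T^*$, with $q=0$ outside $\mathcal T$. Set $x^*=\underline x$ elsewhere. Then $\mathcal T(x^*,y)=\mathcal T^*$ and $U(x^*,y)\ge SR(x^0)$. Let $\mathcal M$ be the set of states at which $x^*$ mixes.

For $u\in\mathcal T^*$, let $W^*(u)$ be the follower's expected utility from $u$ under $(x^*,y)$. Every follower state $v\in\mathcal T^*$ has $W^*(v)\ge o(v)+\epsilon_v$. Call $v$ *tight* if equality holds. The *guard* of $s\in\mathcal M$ is its nearest tight ancestor, if it has one.

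**Step 2: One coin per guard.** For $c\in\mathcal T^*$, let $q^c$ equal $q/q(c)$ on the subtree rooted at $c$ and zero elsewhere. Take $s\in\mathcal M$ with distinct children $c,c'\in\mathcal T^*$, and set $d=q^c-q^{c'}$. The direction $d$ preserves the flow equations and is supported on $\mathcal T^*$. It does not affect the constraints of states outside $\mathcal T^*$. For a tight state $v$,
$$L_v(d)=\begin{cases}W^*(c)-W^*(c')&\text{if }v\prec s,\\0&\text{otherwise.}\end{cases}\tag{8}$$
In the second case, the restriction of $d$ to the subtree of $v$ is a multiple of that of $q$, and $L_v(q)=0$.

No nonzero linear combination $d'$ of such directions can have $L_v(d')=0$ for every tight $v$. Otherwise $q\pm td'$ would be feasible for small $t$, and $q$ would not be a vertex. By (8), every $s\in\mathcal M$ therefore has a guard.

Suppose that a state mixes over at least three actions, or that two states in $\mathcal M$ have the same guard. In either case there are two linearly independent directions whose states have the same tight ancestors. To see independence for distinct states $s_1,s_2$, name them so that $s_1$ is not a descendant of $s_2$. The direction at $s_2$ then vanishes on the children of $s_1$, and the direction at $s_1$ does not.

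By (8), a nontrivial combination of the two directions is annihilated by every tight $L_v$, a contradiction. Thus each state in $\mathcal M$ mixes over exactly two actions, and the guards are distinct.

Name the two actions so that $W^*(a_s)\ge W^*(b_s)$. Let $\mathcal M(z)$ consist of the states in $\mathcal M$ whose guards are ancestors of $z$. Properties 1 and 2 follow.

**Step 3: Errors stop at tight states.** Let $\tilde x$ and $z$ be as in property 3, and fix a follower state $v\prec z$. Let $\epsilon'<\epsilon_v$ be the largest margin of a proper descendant of $v$, or $0$ if there is none. Let $\mathcal D$ be the set of states $u\in\mathcal T^*$ with $u\succ v$ and no tight state strictly between $v$ and $u$. We prove by backward induction that
$$W_{\tilde x}(u)\ge W^*(u)-\epsilon'\qquad\text{for all }u\in\mathcal D.\tag{9}$$

This is clear at terminal states. If $u$ is tight, then $W_{\tilde x}(u)\ge o(u)=W^*(u)-\epsilon_u$, whatever $\tilde x$ does below $u$. In all other cases, the children of $u$ in $\mathcal T^*$ belong to $\mathcal D$.

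At a follower state that is not tight, we use $W_{\tilde x}(u)\ge W_{\tilde x}(y(u))$. At a chance state or a deterministic leader state, we average (9) over the children. If $u\in\mathcal M$, its guard is $v$ or an ancestor of $v$, so $u\in\mathcal M(z)$ and $\tilde\theta_u\le\theta_u$. Hence
$$W_{\tilde x}(u)\ge\tilde\theta_uW^*(b_u)+(1-\tilde\theta_u)W^*(a_u)-\epsilon'\ge W^*(u)-\epsilon'.$$

Applying (9) to $y(v)$ gives $W_{\tilde x}(y(v))\ge o(v)+\epsilon_v-\epsilon'>o(v)$. In the subtrees of the other children of $v$ we have $\tilde x=\underline x$, so their values are at most $o(v)$. Every best response to $\tilde x$ therefore selects $y(v)$. This holds for all follower states $v\prec z$, which proves property 3. ∎

*Proof of Lemma 5.* Consider a gate $g$ of depth $h$, and let $\hat p$ be the probability that the follower assigns to $b$ there. The follower's optimal gain from later gates is at least $0$ and at most $\sum_{j>h}(\epsilon/2)^j\le\epsilon(\epsilon/2)^h$. So it strictly prefers to enter if $\hat p<\theta_g$, and to quit if $\hat p>\theta_g+\epsilon$. Letting the probabilities $p_g$ of $b$ increase to $\theta_g$ gives $SR^*\ge Q(g_0)$.

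Now fix $x$, an integer $N\ge w$, and a prize state $z$. Let $n_k$ count the interactions before $k$ that ended at $z$. If $n_k\ge N$, then every gate $g\prec z$ has been entered at each of the sample sizes $w,\dots,N$. Since the tapes are independent,
$$\Pr(n_k\ge N)\le\prod_{g\prec z}\sigma_w^N(p_g,\theta_g+\epsilon).$$
Given the past, interaction $k$ ends at $z$ with probability at most $\pi_x(z)$. Also, at most $N$ interactions end at $z$ while $n_k<N$. If there are $Z$ prize states, it follows that
$$\frac1K\sum_{k=1}^KIR_k(x)\le F_N(x)+\frac{NZ}K,\qquad F_N(x):=\sum_z\pi_x(z)f^{\rm l}(z)\prod_{g\prec z}\sigma_w^N(p_g,\theta_g+\epsilon).$$

The functions $F_N$ are continuous and decrease with $N$. The sets $\{x:F_N(x)\ge IR^*\}$ are therefore nonempty, compact, and nested. At a point $x$ of their intersection, $IR^*\le\lim_NF_N(x)$. Backward induction with (4) bounds this limit by $V(g_0)$. ∎
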